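\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon_N}

\begin{document}

\title{Charging Electric Vehicles under Convex Penalties:\\ A Conservation Law for LLLP Index Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A facility with $N$ chargers, at most $M$ of them active at a time, serves electric vehicles with deadlines and pays a strictly convex penalty for unfinished demand. In simulations, Whittle's index policy improves when vehicles are reordered by the less laxity and longer processing time (LLLP) principle. We determine what such reordering can achieve, for a constant charging cost, time-homogeneous arrivals and the long-run average reward.

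The relaxed upper bound has one breakpoint in $M$ for each level of unfinished demand. We show that every non-idling LLLP index policy divides the same total buffer among these breakpoints. If all shares are positive, they determine the total gap to the bound up to $O(N^{-1/2}\log^3N)$, uniformly in $M$. At each breakpoint in overload, Whittle's index with a discount factor slightly below one has a gap of order $\sqrt N$, and the LLLP interchange reduces it to an explicit constant. No priority order chosen independently of $M$ is optimal up to a vanishing total error at all breakpoints. A simple rule that adapts its order to the current arrivals is optimal in this sense for every $M$.
\end{abstract}

\begin{IEEEkeywords}
Electric vehicle charging; deadline scheduling; restless bandits; Whittle's index; conservation law; heavy traffic.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} large charging facility can usually power only some of its chargers at once. When capacity is scarce, electric vehicles (EVs) leave with part of their demand unmet, and a convex penalty asks the operator to spread the shortfall evenly. Yu, Xu and Tong \cite{YXT16} modeled this problem as a restless bandit and computed Whittle's index for a constant charging cost. They then reordered the EVs by the less laxity and longer processing time (LLLP) principle and observed an improvement in simulations.

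LLLP is only a partial order. It is silent when one EV has less laxity and the other has more demand, so many different indices respect it. What distinguishes these indices, and is any of them the best?

The difference appears at special capacities. The relaxed upper bound of \cite{YXT16} is concave and piecewise linear in the capacity $M$. Its $k$th breakpoint is the capacity that just suffices, on average, to leave no EV more than $k$ units short. These are the capacities of economic interest: an operator who buys capacity at a linear price and maximizes the bound net of that payment chooses a breakpoint, or nothing, at all but finitely many prices. At a breakpoint there is no slack, and fluctuations in the arrivals must be absorbed by charging EVs earlier or later. The fleet then acts as a buffer, and the priority order decides how much of the buffer is usable.

\subsection{Summary of Results}

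We consider $N$ chargers with time-homogeneous arrivals, a constant charging cost, a strictly convex penalty and the long-run average reward; see A1--A3 below. All gaps are totals over the facility and are not divided by $N$.

First, we show that a non-idling LLLP index assigns each state with at least two slots left to exactly one breakpoint. The buffer at a breakpoint is the total weight of the states assigned to it, so the sum of the buffers does not depend on the index. When the buffers are positive, they determine the gap up to a vanishing error (Theorem~\ref{thm:law}).

Second, we evaluate the interchange of \cite{YXT16}. At each breakpoint $k\ge1$, Whittle's index with a discount factor slightly below one has a gap of order $\sqrt N$. The interchange reduces this gap to a constant, the smallest possible for a policy that keeps Whittle's ranking of laxities (Theorem~\ref{thm:whittle}).

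Third, we find the optimal reward up to a vanishing error, uniformly in $M$. It is attained by a sorting rule that uses neither the arrival statistics nor the penalty function. In overload, the rule remains optimal in this sense under Markov costs that stay below the charging price (Theorem~\ref{thm:opt}).

Finally, no priority order chosen independently of $M$ is optimal in this sense, whether or not it respects LLLP. For non-idling LLLP orders, the gap at some breakpoint exceeds the optimal gap by a factor at least proportional to a weighted mean demand (Theorem~\ref{thm:fixed}).

\subsection{Related Work}

The LLLP principle is due to Xu and Pan; see \cite{XPT16}, where an exchange that is reversed later is shown to do no harm on any sample path. That argument does not measure the gain. The journal sequel \cite{YXT18} to \cite{YXT16} proves that Whittle's policy is asymptotically optimal in light traffic, and gives a three-charger example without an optimal index. It does not determine the gap at the breakpoints.

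For general restless bandits \cite{W88}, Whittle's policy has an $o(N)$ total gap under a global attractor condition \cite{WW90}. Exponentially small gaps are known under non-degeneracy and stability conditions \cite{GGY23,HXCW24}, and an $O(1)$ total gap is known for a class of weakly coupled Markov decision processes \cite{HZXCW26}. For degenerate finite-horizon problems with a unique relaxed solution, a polylogarithmic total gap to the optimum is obtained in \cite{YWY24}. These works bound the order of the gap. Here the relaxation has many primal and dual solutions at a breakpoint, and we compute the gap itself for a whole class of policies. No attractor condition is assumed.

The function $\Phi_k$ in our formulas is the classical overflow rate of a doubly reflected Brownian motion \cite{H85}. It enters deadline scheduling in the work of Kruk, Lehoczky, Ramanan and Shreve \cite{KLRS11} on lost work in a single-server earliest-deadline-first queue, and our term $k=0$ is a many-charger counterpart of their formula. Viewing flexible loads as a battery \cite{HSPV15} and comparing generators through a test function \cite{BDF16} are also established ideas. The contribution here concerns the further breakpoints created by a convex penalty, and the way they compete for one buffer.

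\section{Problem Formulation}

\subsection{The Charging Model}

We use the model of \cite{YXT16}. Time is slotted, and at most $M\in\{1,\dots,N\}$ EVs are charged in each slot. An EV has state $(T,B)$, where $T\ge1$ is its lead time and $B\ge0$ its remaining demand. Its \emph{laxity} is $L=T-B$.

An EV is \emph{active} if it is being charged, which requires $B\ge1$, and \emph{passive} otherwise. An active slot lowers $B$ by one and keeps $L$. A passive slot lowers $L$ by one and keeps $B$. The EV leaves after the slot in which $T=1$. Each unit delivered earns $1$ minus the charging cost, and a final shortfall $x$ costs $F(x)$.

\begin{itemize}
\item[A1.] The charging cost is a constant $c_0<1$.
\item[A2.] A charger that is empty or has just been vacated receives an EV in the next slot with probability $\rho\in(0,1)$, independently of everything else. The initial state $(T^0,B^0)$, called the \emph{type}, has a fixed law $Q$ with $1\le B^0\le T^0\le\bar T$. The support of $B^0$ is $\{1,\dots,\bar B\}$. Some type has $B^0\ge2$ and $L^0=T^0-B^0\ge1$.
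\item[A3.] $F(0)=0$, and the increments $\Delta F(j)=F(j)-F(j-1)$ are positive and strictly increasing.
\end{itemize}

Let $G_\pi$ be the lower limit of the expected time-average reward of a policy $\pi$, and let $G^*=\sup_\pi G_\pi$. The initial state is arbitrary. We write $\av{X}$ for the limit of $n^{-1}\sum_{t<n}\E X[t]$. The limit is taken along horizons that attain $G_\pi$, thinned so that the finitely many averages used below converge.

The set of unfinished states is $\cS=\{1,\dots,\bar T\}\times\{1,\dots,\bar B\}$.

\begin{Def}[LLLP \cite{XPT16}]
A state \emph{dominates} a different state if its laxity is no larger and its demand is no smaller. A policy is an \emph{LLLP policy} if no passive EV ever dominates an active one.
\end{Def}

For $\cC\subset\cS$, let $n^\cC[t]$ be the number of EVs with state in $\cC$. We say that $\cC$ \emph{has priority} in slot $t$ if exactly $\min\{M,n^\cC[t]\}$ of them are active.

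Each charger runs through independent cycles. A cycle is either the stay of an EV, of length $X=T^0$, or one empty slot, with $X=1$ and $B^0=0$. Put $\mu=\E X$. Type $s$ arrives at rate $\lambda_s=\rho Q(s)/\mu$ per charger. For $0\le k<\bar B$ define
\[
m_k=\sum_s\lambda_s(B^0-k)^+,\qquad
\sigma_k^2=\frac1\mu\E\big[((B^0-k)^+-m_kX)^2\big],\qquad
\theta_k=M-Nm_k .
\]
Then $1>m_0>\dots>m_{\bar B-1}>0$ and $\sigma_k>0$. Sums over $k$ run from $0$ to $\bar B-1$ unless stated otherwise. We set
\[
r=\sqrt N\log N,\qquad \eps=N^{-1/2}\log^3N .
\]
All asymptotics are for $N\to\infty$ with the other model parameters fixed. Implied constants do not depend on $M$ or on the policy.

\subsection{A Performance Upper Bound}

We split the penalty into layers. Layer $k$ concerns the shortfall in excess of $k$. Let
\[
\cU_k=\{(T,B)\in\cS:L\le-k\}\ \subset\ \cV_k=\{(T,B)\in\cS:B>k\}.
\]
The \emph{loss} $\Lambda_k[t]$ is the number of passive EVs in $\cU_k$. The \emph{unused capacity} $I_k[t]$ is $M$ minus the number of active EVs in $\cV_k$. The \emph{workload} is
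\begin{equation}\label{eq:W}
W_k[t]=\sum_{\text{EVs present}}\min\{(B-k)^+,T\}.
\end{equation}
Let $A_k[t]$ be the sum of $(B^0-k)^+$ over the arrivals of slot $t$. A term of \eqref{eq:W} falls by one if the EV is active in $\cV_k$ or passive in $\cU_k$. It is unchanged otherwise, and it is zero at departure. Hence
\begin{equation}\label{eq:bal}
W_k[t+1]=W_k[t]+A_k[t+1]-M+I_k[t]-\Lambda_k[t],\qquad \av{I_k}-\av{\Lambda_k}=\theta_k .
\end{equation}

Put $\gamma_0=1-c_0+F(1)$ and $\gamma_k=\Delta F(k+1)-\Delta F(k)$ for $k\ge1$. These numbers are positive. An EV with shortfall $x$ earns $(1-c_0)B^0-\sum_k\gamma_k(x-k)^+$. Its laxity falls from $L^0\ge0$ to $-x$, so it is passive in $\cU_k$ exactly $(x-k)^+$ times. Therefore
\[
G_\pi=(1-c_0)Nm_0-\sum_k\gamma_k\av{\Lambda_k}\ \le\ \bar G\triangleq(1-c_0)Nm_0-\sum_k\gamma_k(Nm_k-M)^+ .
\]
This is the relaxed bound of \cite{YXT16} for the average reward. Indeed, the inequality needs the power limit only on average. Under that weaker limit, equality is attained by giving each EV $(B^0-k)^+$ or $(B^0-k-1)^+$ units, with a suitable $k$ and suitable probabilities.

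By \eqref{eq:bal}, the \emph{gap} of $\pi$ satisfies
\begin{equation}\label{eq:gap}
\Gamma_\pi\triangleq\bar G-G_\pi=\sum_k\gamma_kg_k,\qquad
g_k\triangleq\min\{\av{I_k},\av{\Lambda_k}\}=\frac{\av{I_k+\Lambda_k}-|\theta_k|}{2}.
\end{equation}
We write $\Gamma^*=\bar G-G^*$ and call $M_k=\lceil Nm_k\rceil$ the $k$th \emph{breakpoint}.

\section{LLLP Indices and the Conservation Law}

The last-slot states $(1,1),\dots,(1,\bar B)$ form a chain in the LLLP order. What matters about an index is where it places the other states relative to this chain.

\begin{Def}[Grading]
A \emph{grading} is a function $h:\cS\to[0,\infty)$ such that $h(1,B)=B-\frac12$, $h(T,B)$ is an integer for $T\ge2$, and $h(s)\ge h(s')$ whenever $s$ dominates $s'$. A policy \emph{follows} $h$ if every set $\{h\ge x\}$ has priority in every slot.
\end{Def}

Consider any strict order on $\cS$ that extends dominance, and the policy that charges as many EVs as possible in that order. It is an LLLP policy. It follows the grading in which $h(T,B)$, for $T\ge2$, is the number of last-slot states ranked below $(T,B)$.

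A state with $T\ge2$ is dominated by $(1,B)$, and it dominates $(1,1-L)$ if $L\le0$. Thus every grading satisfies
\begin{equation}\label{eq:range}
(1-L)^+\le h(T,B)\le B-1,\qquad T\ge2 .
\end{equation}
The lower end corresponds to least laxity first, and the upper end to longest demand first.

Give a state with $T\ge2$ the weight
\[
\omega(T,B)=\sum_s\lambda_s\one\{L^0\ge L,\ B^0\ge B\},
\]
and extend $\omega$ additively to sets. The \emph{buffer} of $h$ in layer $k$ is
\[
K_k(h)=\omega(\{h=k\}).
\]
By \eqref{eq:range}, it is at most
\[
K_k^*\triangleq\omega(\cV_k\setminus\cU_k)=\sum_s\lambda_s(L^0+k)(B^0-k)^+>0 .
\]
Finally, for $K>0$ put
\[
\Phi_k(K)=\frac{|\theta_k|}{\exp(2K|\theta_k|/\sigma_k^2)-1},
\]
with the value $\sigma_k^2/(2K)$ when $\theta_k=0$.

\begin{thm}[Conservation law and gap]\label{thm:law}
Assume A1--A3, and let $h$ be a grading.

1) The total buffer does not depend on $h$:
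\begin{equation}\label{eq:law}
\sum_kK_k(h)=\Omega\triangleq\sum_s\lambda_s\Big[L^0B^0+\frac{B^0(B^0-1)}2\Big].
\end{equation}

2) If $K_k(h)>0$ for all $k$, then every LLLP policy that follows $h$ has
\[
\Gamma_\pi=\sum_k\gamma_k\Phi_k(K_k(h))+O(\eps).
\]
\end{thm}

\begin{proof}
By \eqref{eq:range}, each state with $T\ge2$ is counted in exactly one buffer. A type contributes to the weights of $\sum_{B=1}^{B^0}(L^0+B-1)$ such states. This proves part 1. Part 2 is proved in Appendix~\ref{app:law}.
\end{proof}

The two parts combine into a law for performance. Suppose that the numbers $Nm_k$ are integers, and let $\Gamma_\pi(M)$ be the gap at capacity $M$. Every policy in part 2 satisfies
\[
\sum_k\frac{\gamma_k\sigma_k^2}{2\,\Gamma_\pi(M_k)}=\Omega+O(\eps).
\]
Within this class, an index can gain at one breakpoint only by losing at another.

\section{The Value of the LLLP Interchange}

For a discount factor $\beta$, Whittle's index is \cite[Theorem~1]{YXT16}
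\begin{equation}\label{eq:index}
\nu(T,B)=\begin{cases}
0,&B=0,\\
1-c_0,&B\ge1,\ L\ge1,\\
1-c_0+\beta^{T-1}\Delta F(1-L),&B\ge1,\ L\le0 .
\end{cases}
\end{equation}
Whittle's policy selects the $M$ chargers of largest index, with arbitrary tie-breaking. We take $\beta\le1$ close enough to one that
\begin{equation}\label{eq:beta}
\beta^{\bar T-1}\Delta F(j+1)>\Delta F(j),\qquad 1\le j<\bar B .
\end{equation}
The parameters simulated in \cite{YXT16} satisfy \eqref{eq:beta}. We use $\beta$ only to define the index; performance is still the average reward.

Call a policy \emph{laxity-first} if every $\cU_k$ has priority in every slot. Under \eqref{eq:beta}, Whittle's policy is laxity-first.

The \emph{interchange} \cite[Algorithm~1]{YXT16} visits each selected position in turn and scans the unselected positions. It swaps two occupants whenever the unselected one dominates the selected one.

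For a binomial variable $Z$ with parameters $N$ and $m_k$, put
\[
\Psi_k=\E(Z-M)^+-(Nm_k-M)^+ .
\]

\begin{thm}[Whittle's policy with and without interchange]\label{thm:whittle}
Assume A1--A3 and \eqref{eq:beta}.

1) Whittle's policy with the interchange has gap
\begin{equation}\label{eq:lllp}
\gamma_0\Phi_0(K_0^*)+\sum_{k\ge1}\gamma_k\Phi_k(m_k)+O(\eps).
\end{equation}
No laxity-first policy improves on this by more than $O(\eps)$.

2) Every laxity-first policy has $g_k\le\Psi_k$ for all $k$. If $\beta<1$, Whittle's policy without the interchange has $g_k=\Psi_k+O(\eps)$ for $k\ge1$. In particular, its gap at $M=M_k$, $k\ge1$, is
\[
(1+o(1))\,\gamma_k\sqrt{\frac{Nm_k(1-m_k)}{2\pi}} .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:whittle}.
\end{proof}

At the breakpoints $k\ge1$, the interchange thus turns an asymptotically worst laxity-first policy into an asymptotically best one. The cause is the factor $\beta^{T-1}$ in \eqref{eq:index}. It directs spare capacity to EVs that are about to leave, which does nothing to relieve later slots. The interchange directs the same capacity to EVs that stay.

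\section{An Asymptotically Optimal Policy}

The buffer $m_k$ in \eqref{eq:lllp} is strictly smaller than $K_k^*$ for every $k\ge1$. To obtain the full buffer in layer $\kappa$, we move every grade as close to $\kappa$ as \eqref{eq:range} permits:
\begin{equation}\label{eq:hk}
h_\kappa(T,B)=\operatorname{median}\{1-L,\ \kappa,\ B-1\}\quad(T\ge2),\qquad h_\kappa(1,B)=B-\tfrac12 .
\end{equation}
This is a grading. The median is monotone in its arguments, and comparisons with last-slot states follow from $1-L\le h_\kappa\le B-1$. Algorithm~\ref{alg} reads the appropriate $\kappa$ from the current arrivals.

\begin{algorithm}
\caption{LLLP with an adaptive grading}\label{alg}
\begin{algorithmic}
\STATE 1. Choose $\kappa\in\{0,\dots,\bar B-1\}$ to minimize $|A_\kappa[t]-M|$.
\STATE 2. Sort the unfinished EVs by decreasing $h_\kappa$. Break ties by less laxity, then by larger demand.
\STATE 3. Charge the first $M$ of them, or all of them if there are fewer.
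\end{algorithmic}
\end{algorithm}

\begin{thm}[Optimal reward]\label{thm:opt}
Assume A1--A3.

1) Uniformly in $M$,
\[
\Gamma^*=\sum_k\gamma_k\Phi_k(K_k^*)+O(\eps),
\]
and Algorithm~\ref{alg} earns $G^*-O(\eps)$. Both claims remain true if the supremum defining $G^*$ includes schedulers that know all future arrivals.

2) Replace A1 by the assumption that the cost is an exogenous finite Markov chain with all values below $1$. Then Algorithm~\ref{alg} earns $G^*-O(\eps)$ uniformly over $M<Nm_0-2r$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Whittle's index does not depend on $M$, whereas the order in Algorithm~\ref{alg} does. This dependence is necessary. Say that a policy \emph{obeys} a strict order on $\cS$ if it never charges an EV while an EV in a higher-ranked state is passive.

\begin{thm}[Limits of a fixed index]\label{thm:fixed}
Assume A1--A3.

1) There is $\delta>0$ with the following property for all large $N$. For every strict order on $\cS$, there is $M\in\{M_0,M_1\}$ at which every policy obeying the order earns at most $G^*-\delta$.

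2) For every grading $h$ there is $k$ such that, at $M=M_k$, every LLLP policy following $h$ has
\[
\frac{\Gamma_\pi}{\Gamma^*}\ge\chi-o(1),\qquad \chi\triangleq\frac1\Omega\sum_jK_j^* .
\]
Moreover, $\chi$ is at least the mean of $(B^0+1)/3$ when types are weighted by their terms in \eqref{eq:law}.
\end{thm}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\section{A Numerical Example}

Let $\rho=\frac12$, and let the types $(2,1)$ and $(3,2)$ be equally likely. Each arrives at rate $1/7$, and
\[
(m_0,m_1)=\Big(\frac37,\frac17\Big),\qquad(\sigma_0^2,\sigma_1^2)=\Big(\frac{44}{343},\frac{22}{343}\Big),\qquad\Omega=\frac47 .
\]
The only choice that affects the buffers is whether the state $(3,2)$ ranks below or above $(1,1)$. LLLP allows both. The table gives the asymptotic values from the theorems, for $N$ a multiple of $7$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
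\hline
Policy&$(K_0,K_1)$&$\Gamma/\gamma_0$ at $M=3N/7$&$\Gamma/\gamma_1$ at $M=N/7$\\
\hline
Whittle, $1/\sqrt3<\beta<1$&--&not determined&$\sqrt{3N/\pi}\,/\,7$\\
Whittle with interchange&$(3/7,\,1/7)$&$22/147$&$11/49$\\
Longest demand, then least laxity&$(2/7,\,2/7)$&$11/49$&$11/98$\\
Algorithm~\ref{alg} and the optimum&--&$22/147$&$11/98$\\
\hline
\end{tabular}
\end{center}

Each of the two fixed LLLP orders is asymptotically optimal at one breakpoint and suboptimal at the other.

\section{Conclusion}

For a constant cost and time-homogeneous arrivals, an LLLP index allocates a fixed buffer among the levels of the convex penalty. This explains why the interchange helps Whittle's policy in overload, and why a further constant gain is available from an order that depends on the load. Our results do not cover periodic arrivals or random costs outside overload. For Whittle's policy without the interchange, we have only bounded the term $k=0$.

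\appendices

\section{Reduction to a Reflected Walk}\label{app:walk}

Throughout the appendices $N$ is large. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$. The \emph{frequency} of a property of slots is the average $\av{\cdot}$ of its indicator. A property holds \emph{almost always} (a.a.) if it fails with negligible frequency. This notion is preserved by finite intersections and bounded time shifts. In particular, a property that holds a.a.\ also holds a.a.\ throughout the preceding $\bar T$ slots.

The \emph{age} of an EV is $T^0-T$. The type and age at a charger, with an extra state for an empty charger, form an irreducible aperiodic chain that the policy does not affect. In steady state, each type $s$ and age $a<T^0$ has probability $\lambda_s$. The chargers are independent, so Hoeffding's inequality gives the following fact.

\begin{itemize}
\item[(C)] The sum over chargers of a fixed function of this chain is a.a.\ within $r$ of its steady-state mean.
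\end{itemize}

A \emph{cohort} is the set of EVs of one type and one age. By (C), a.a.\ every cohort of type $s$ has at least $N\lambda_s-r>3r$ members.

In the rest of this appendix we fix a layer and omit its subscript.

\begin{lem}\label{lem:buffer}
Fix $K>0$. Let $|\theta|\le2r$, and let $w$ be a number that may depend on $N$.

1) If $w-O(r)\le W\le w+NK+O(r)$ outside a set of slots of frequency $O(1/N)$, then $g\ge\Phi(K)-O(\eps)$.

2) Suppose that a.a.\ $I+\Lambda=O(r)$ and
\[
I>0\ \Rightarrow\ W\le w+O(r),\qquad \Lambda>0\ \Rightarrow\ W\ge w+NK-O(r).
\]
Then $g\le\Phi(K)+O(\eps)$.

Both parts allow the policy to know future arrivals.
\end{lem}

\begin{proof}
\emph{Step 1: martingale increments.}
Let $R[t]$ be the sum of the lead times, with an empty charger counted as $1$. Let $\bar R$ be its steady-state mean. Then $R[t+1]-R[t]+N$ is the total length of the cycles that start at $t+1$. Put $Y=W-w-m(R-\bar R)$. By (C), $|Y-(W-w)|\le r$ a.a. By \eqref{eq:bal},
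\begin{equation}\label{eq:Y}
Y[t+1]=Y[t]+\xi[t+1]-\theta+I[t]-\Lambda[t],
\end{equation}
where $\xi[t+1]$ is the sum of $(B^0-k)^+-mX$ over those cycles.

Given the arrivals up to $t$, this is a sum of $J[t]\le N$ independent bounded variables with mean zero and variance $\mu\sigma^2$. In steady state, $J[t]$ is binomial with parameters $N$ and $1/\mu$. Hence
\begin{equation}\label{eq:mom}
\Pr(|\xi|>r)\text{ is negligible},\qquad \E|\xi|^3=O(N^{3/2}),\qquad\av{|\mu J-N|}=O(\sqrt N).
\end{equation}

\emph{Step 2: the reflected walk.}
Let $H=NK+O(r)$. Let $z[t+1]$ be the projection of $z[t]+\xi[t+1]-\theta$ onto an interval of length $H$, and let $u[t],v[t]\ge0$ be the upward and downward corrections. We claim that
\begin{equation}\label{eq:walk}
\av{u+v}=|\theta|+2\Phi(K)+O(\eps).
\end{equation}
By translation and reflection, take the interval to be $[0,H]$ and $\theta\ge0$. Since $\av u-\av v=\theta$, it suffices to show that $\av v=\Phi(K)+O(\eps)$.

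Suppose first that $\theta\le\theta^*\triangleq(\sigma^2/K)\log N$. Put $\alpha=2\theta/(N\sigma^2)$, and define $\psi$ by $\psi(0)=0$ and
\[
\psi'(x)=\frac{e^{\alpha x}-1}{e^{\alpha H}-1},
\]
read as $x/H$ if $\theta=0$. Then $\psi'(0)=0$, $\psi'(H)=1$, and
\[
\tfrac12N\sigma^2\psi''-\theta\psi'=\Phi(H/N).
\]
On $[-2r,H+2r]$ we have $0\le\psi''\le e^{2\alpha r}(\alpha+1/H)=O(N^{-1}\log N)$ and $\psi'''=\alpha\psi''$. Write $x=\xi[t+1]-\theta$. If $|\xi[t+1]|\le r$, then $u[t]+v[t]\le2r$, and Taylor's formula gives
\begin{align*}
\psi(z[t+1])-\psi(z[t])+v[t]={}&\psi'(z[t])\,x+\tfrac12\psi''(z[t])\,x^2\\
&+O\Big(\frac{|x|^3\log^2N}{N^2}\Big)+O\Big(\frac{r\log N}N\Big)(u[t]+v[t]).
\end{align*}
On the complementary event, all terms are bounded by a polynomial in $N$. The conditional moments of $x$ are $-\theta$ and $\mu\sigma^2J[t]+\theta^2$. Averaging and using \eqref{eq:mom}, we obtain
\[
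\av v=\Phi(H/N)+O(N^{-1/2}\log^2N)\,(1+\theta+2\av v).
\]
Both $\Phi$ and its derivative are bounded near $K$, uniformly in $\theta$. Thus $\av v=\Phi(K)+O(\eps)$.

Increasing $\theta$ cannot increase $z[t]$ or $v[t]$ on any path, and it decreases $\Phi(K)$. At $\theta=\theta^*$, both $\av v$ and $\Phi(K)$ are $O(\eps)$. This proves \eqref{eq:walk} for $\theta>\theta^*$ as well.

\emph{Step 3: comparison.}
Let two bounded sequences $y,y'$ have the same increments apart from nonnegative upward and downward corrections $(u,v)$ and $(u',v')$. Put $d=y-y'$. Call slot $t$ \emph{inward} if $u[t]v[t]=0$ and
\[
u[t]>0\Rightarrow d[t+1]\le0,\qquad v[t]>0\Rightarrow d[t+1]\ge0 .
\]
In an inward slot,
\[
|d[t+1]|+u[t]+v[t]=\big|d[t]-u'[t]+v'[t]\big|\le|d[t]|+u'[t]+v'[t].
\]
In any other slot, the outer inequality holds after adding $2(u[t]+v[t])$ on the right. Therefore
\begin{equation}\label{eq:comp}
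\av{u+v}\le\av{u'+v'}+2\av{(u+v)\one\{\text{not inward}\}} .
\end{equation}

For part 1, take $y=z$ on $[-Cr,NK+Cr]$ and $y'=Y$, with $C$ a large constant. A slot is inward whenever $Y[t+1]$ lies in this interval. The corrections of $z$ are a.a.\ at most $3r$ and always $O(N)$. So the last term of \eqref{eq:comp} is $O(r/N)$.

For part 2, take $y=Y$ and $y'=z$ on $[Cr,NK-Cr]$. By \eqref{eq:Y} and the hypotheses, slots are a.a.\ inward for large $C$. So the last term of \eqref{eq:comp} is negligible.

In both cases \eqref{eq:walk} and \eqref{eq:gap} finish the proof.
\end{proof}

\section{Reference Paths}\label{app:ref}

A \emph{$k$-set} is a set $\cC$ with $\cU_k\subset\cC\subset\cV_k$ that contains every state dominating one of its members. By \eqref{eq:range}, the sets $\{h\ge k+\frac12\}$ and $\{h\ge k\}$ are $k$-sets for every grading $h$.

The \emph{$\cC$-reference} of an EV is a copy with the same type and arrival time that is active exactly when its own state is in $\cC$, regardless of capacity. We denote its demand and laxity by $B^\cC$ and $L^\cC$. Let $Z^\cC$ be the number of active references, and let $W^\cC$ be the workload \eqref{eq:W} of the references. Fact (C) applies to both. An EV and its reference have the same lead time, so if their demands differ, the one with the larger demand dominates.

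\begin{lem}\label{lem:area}
Let $\cC$ be a $k$-set. A reference with $B^0\le k$ is never active, and one with $B^0>k$ ends with demand $k$ and laxity $-k$. In steady state, $Z^\cC$ is binomial with parameters $N$ and $m_k$, and
\[
\E W^\cC=\E W^{\cV_k}+N\omega(\cV_k\setminus\cC).
\]
Under every policy, $W^{\cV_k}\le W_k\le W^{\cU_k}$, and these inequalities hold term by term.
\end{lem}

\begin{proof}
The case $B^0\le k$ follows from $\cC\subset\cV_k$. Let $b=B^0-k>0$. Since $\cU_k\subset\cC\subset\cV_k$, the reference keeps $B\ge k$ and $L\ge-k$. It ends with $L+B=0$, so both become equalities. Hence it is active in exactly $b$ slots, which gives the law of $Z^\cC$.

Its term in \eqref{eq:W} is always $B-k$. Over the active slots these terms sum to $b(b+1)/2$, whatever $\cC$ is. There is one passive slot at each laxity $L\in\{1-k,\dots,L^0\}$. Let $\varphi(L)$ be the largest demand $B\le B^0$ for which the state of laxity $L$ is outside $\cC$. This function is nondecreasing, so by downward induction the passive slot at laxity $L$ occurs at demand $\varphi(L)$. Its term $\varphi(L)-k$ counts the states of $\cV_k\setminus\cC$ with laxity $L$ and demand at most $B^0$. Summing over $L$ and over types gives the formula.

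Finally, the term of an actual EV of age $a$ lies between $(b-a)^+$ and $\min\{b,T^0-a\}$. These are the terms of its $\cV_k$- and $\cU_k$-references.
\end{proof}

For a $k$-set $\cC$, define the following counts in each slot:
\begin{itemize}
\item $D^+$: EVs outside $\cC$ whose references are in $\cC$;
\item $D^-$: EVs in $\cC$ whose references are outside $\cC$;
\item $E^+$: active EVs outside $\cC$ with $T\ge2$;
\item $E^-$: passive EVs in $\cC$.
\end{itemize}
Note that $Z^\cC-n^\cC=D^+-D^-$.

\begin{lem}\label{lem:count}
Let $\cC$ be a $k$-set.

1) Under every policy, $\av{D^+}\le\av{E^+}$ and $\av{D^-}\le\av{E^-}$.

2) Suppose that $\cC$ has priority a.a. If $\theta_k<-2r$, then a.a.\ $M$ EVs in $\cC$ are active. If $\theta_k>2r$, then a.a.\ all EVs in $\cC$ are active. In both cases $g_k$ is negligible.
\end{lem}

\begin{proof}
1) For one EV put $x=(B^\cC-B)^+$, which is initially zero. Consider a slot with $T\ge2$.
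\begin{itemize}
\item If the EV and its reference are both in $\cC$, then $x$ does not increase.
\item If only the EV is in $\cC$, then $B>B^\cC$, and $x$ stays zero.
\item If neither is in $\cC$, then $x$ increases by at most the EV's contribution to $E^+$.
\item If only the reference is in $\cC$, then $x\ge1$, and $x$ changes by that contribution minus one.
\end{itemize}
In the last slot, the EV contributes to $D^+$ only if $x\ge1$. Summing over its stay, it contributes no more to $D^+$ than to $E^+$.

For the second inequality use $x=(B-B^\cC)^+$. This does not increase while the EV is outside $\cC$. If both are in $\cC$, it increases by at most the contribution to $E^-$. If only the EV is in $\cC$, then $x\ge1$, and $x$ changes by that contribution minus one. Sum as before.

2) Let $\theta_k<-2r$. Then a.a.\ $Z^\cC\ge M+1$ and $E^+\le(M-n^\cC)^+$. Since $D^+\ge(Z^\cC-n^\cC)^+$, a.a.
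\[
D^+-E^+\ge\one\{n^\cC<M\}.
\]
The left side is always at least $-N$, and its average is nonpositive by part 1. So $n^\cC\ge M$ a.a., and $I_k=0$ a.a.

Let $\theta_k>2r$. Then a.a.\ $Z^\cC\le M-1$ and $E^-=(n^\cC-M)^+$, so $D^--E^-\ge\one\{n^\cC>M\}$. In the same way, $n^\cC\le M$ a.a., and $\Lambda_k=0$ a.a.
\end{proof}

The next lemma allows a single EV to constrain a whole cohort.

\begin{lem}[No overtaking]\label{lem:order}
Under an LLLP policy, let EVs $i$ and $j$ have the same type, with $i$ strictly older. While both are present, $L_i\le L_j$ and $B_i\le B_j$.
\end{lem}

\begin{proof}
Both inequalities hold when $j$ arrives. Each can fail in the next slot only if it is now an equality. Note that $T_i<T_j$. If $L_i=L_j$, then $j$ dominates $i$, so $i$ is passive whenever $j$ is. If $B_i=B_j$, then $i$ dominates $j$, so $i$ is active whenever $j$ is.
\end{proof}

\section{Proof of the Gap Formula}\label{app:law}

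\begin{prop}\label{prop:walls}
Let $|\theta_k|\le2r$. Consider an LLLP policy under which all the sets $\{h\ge x\}$ of a grading $h$ have priority a.a. Put $\cA=\{h\ge k+\frac12\}$ and $\cB=\{h\ge k\}$. The following hold a.a.

1) Every EV has $B^\cB\le B\le B^\cA$. Hence $W^\cB\le W_k\le W^\cA$.

2) If $I_k>0$, then $I_k\le3r$ and $W_k\le W^\cB+3\bar Br$.

3) If $\Lambda_k>0$, then $\Lambda_k\le3r$ and $W_k\ge W^\cA-3\bar Br$.
\end{prop}

\begin{proof}
1) The set $\{h\ge k+1\}=\cA\setminus\{(1,k+1)\}$ is empty if $k=\bar B-1$. Otherwise it is a $(k+1)$-set, and $\theta_{k+1}>2r$. By Lemma~\ref{lem:count}, a.a.\ every EV in $\cA$ with $T\ge2$ is active. Apply this over the preceding $\bar T$ slots. Before its last slot, an EV that coincides with its $\cA$-reference is active whenever the reference is. Induction on age gives $B\le B^\cA$.

If $k\ge1$, the set $\{h\ge k-\frac12\}=\cB\cup\{(1,k)\}$ is a $(k-1)$-set, and $\theta_{k-1}<-2r$. By Lemma~\ref{lem:count}, a.a.\ no EV outside $\cB$ with $T\ge2$ is active. For $k=0$ this is automatic, since $\cB=\cS$. The same induction gives $B\ge B^\cB$.

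For the other parts, fix a slot in which part 1 holds, $\cA$ and $\cB$ have priority, $Z^\cA$ and $Z^\cB$ are within $3r$ of $M$, and all cohorts have more than $3r$ members. These conditions hold a.a.

2) Let $I_k>0$. Since $\cB\subset\cV_k$ has priority, $n^\cB<M$ and $I_k\le M-n^\cB$. By part 1, an EV whose $\cB$-reference is active is itself in $\cB$. Thus $M-3r\le Z^\cB\le n^\cB<M$. It follows that $I_k\le3r$ and that
\begin{equation}\label{eq:few1}
\text{fewer than $3r$ EVs in $\cB$ have a passive $\cB$-reference.}
\end{equation}

Call an EV \emph{late} if $B>B^\cB$, or equivalently $L<L^\cB$. The reference of a late EV was earlier active at demand $B^\cB+1\le B$ and laxity at least $L^\cB$. The EV dominates that state, so every late EV is in $\cB$.

Suppose that a late EV $j$ has an active reference. By part 1, $L^\cB_j>L_j\ge L_j^\cA\ge-k$. So the reference has a passive slot ahead. Let $a'$ be the age at which the first one occurs. The reference laxity at age $a'$ is still $L_j^\cB$.

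Now consider the cohort of $j$'s type that has age $a'$ in the current slot. By Lemma~\ref{lem:order}, all its members have laxity at most $L_j<L_j^\cB$. They are therefore late, and their references are passive. This contradicts \eqref{eq:few1}.

So all late EVs have passive references, and there are fewer than $3r$ of them. All other EVs coincide with their references, which proves part 2.

3) Let $\Lambda_k>0$. Since $\cA\supset\cU_k$ has priority, $n^\cA>M$ and $\Lambda_k\le n^\cA-M$. By part 1, every EV in $\cA$ has an active $\cA$-reference. Thus $M<n^\cA\le Z^\cA\le M+3r$. It follows that $\Lambda_k\le3r$ and that
\begin{equation}\label{eq:few2}
\text{fewer than $3r$ EVs outside $\cA$ have an active $\cA$-reference.}
\end{equation}

Call an EV \emph{early} if $B<B^\cA$, or equivalently $L>L^\cA$. The reference of an early EV was earlier passive at laxity $L^\cA+1\le L$ and demand at least $B^\cA$. That state dominates the EV, so every early EV is outside $\cA$.

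Suppose that an early EV $j$ has a passive reference. By part 1, its type has $B^0>k$, and $B_j^\cA>B_j\ge B_j^\cB\ge k$. So the reference has an active slot ahead. At the first one, at age $a'$, its demand is still $B_j^\cA$. By Lemma~\ref{lem:order}, the whole current cohort of that type and age has demand at most $B_j$. Its members are early and have active references, which contradicts \eqref{eq:few2}.

So fewer than $3r$ EVs are early, and part 3 follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}, part 2]
If $|\theta_k|>2r$, then $\Phi_k(K_k(h))$ is negligible, and so is $g_k$ by Lemma~\ref{lem:count}.

Let $|\theta_k|\le2r$. By Lemma~\ref{lem:area}, the steady-state means of $W^\cA$ and $W^\cB$ differ by $N\omega(\cB\setminus\cA)=NK_k(h)$. Proposition~\ref{prop:walls} and (C) verify both parts of Lemma~\ref{lem:buffer} with $w=\E W^\cB$. Hence $g_k=\Phi_k(K_k(h))+O(\eps)$. Now sum over $k$ in \eqref{eq:gap}.
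\end{proof}

The last claim of Lemma~\ref{lem:area} and part 1 of Lemma~\ref{lem:buffer} also give a bound for every policy, including those that know the future:
\begin{equation}\label{eq:universal}
g_k\ge\Phi_k(K_k^*)-O(\eps).
\end{equation}
For $|\theta_k|>2r$ this is trivial, because $\Phi_k(K_k^*)$ is then negligible.

\section{Proof of the Value of the Interchange}\label{app:whittle}

\begin{proof}[Proof of Theorem~\ref{thm:whittle}, part 1]
We first check that the interchange produces an LLLP policy. During the scan for one selected position, its occupant only moves up in the dominance order. By transitivity, no unselected charger dominates the final occupant. Later swaps only replace unselected chargers by chargers that they dominate, so this property persists.

Before the interchange, as many unfinished EVs as possible are selected, in decreasing order of $(1-L)^+$. A swap that removes an unfinished EV brings in an unfinished one whose value of $(1-L)^+$ is no smaller, and hence equal. So this property is preserved too.

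Among the states of laxity $1-k$, $k\ge1$, the state $(1,k)$ is dominated by all the others. The resulting policy therefore follows $h_0$, which equals $(1-L)^+$ for $T\ge2$. Counting states gives $K_0(h_0)=K_0^*$ and $K_k(h_0)=m_k$ for $k\ge1$. Theorem~\ref{thm:law} yields \eqref{eq:lllp}.

Now take any laxity-first policy. In layer $0$ use \eqref{eq:universal}. In a layer $k\ge1$ we may assume $|\theta_k|\le2r$. By Lemma~\ref{lem:count}, a.a.
\begin{equation}\label{eq:only}
\text{only EVs in $\cU_{k-1}$ are active.}
\end{equation}
We have $\cU_{k-1}=\cB\cup\{(1,k)\}$ for $\cB=\{h_0\ge k\}$. Induction on age gives $B\ge B^\cB$ for all EVs a.a., so $W^\cB\le W_k\le W^{\cU_k}$ a.a. Since $\omega(\cB\setminus\cU_k)=m_k$, Lemmas~\ref{lem:area} and~\ref{lem:buffer} give $g_k\ge\Phi_k(m_k)-O(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:whittle}, part 2]
Take $\cC=\cU_k$. An EV of age $a$ in $\cU_k$ has $L^0-a\le-k$, so its reference is also in $\cU_k$. Thus $D^-=0$ and $n^\cC=Z^\cC-D^+$. For a laxity-first policy,
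\begin{equation}\label{eq:binom}
\Lambda_k=(Z^\cC-D^+-M)^+\le(Z^\cC-M)^+ .
\end{equation}
Since $g_k=\av{\Lambda_k}-(Nm_k-M)^+$, Lemma~\ref{lem:area} gives $g_k\le\Psi_k$.

Consider Whittle's policy with $\beta<1$, and let $k\ge1$. If $|\theta_k|>2r$, then $\Psi_k$ is negligible by Hoeffding's inequality, and we are done. Let $|\theta_k|\le2r$.

By A2, some type has $B^0=k$. An uncharged EV of this type is outside $\cU_{k-1}$ until its last slot. By \eqref{eq:only} and (C), a.a.\ at least $cN$ EVs are in state $(1,k)$, for a constant $c>0$. By \eqref{eq:index} and \eqref{eq:beta}, this state has a strictly larger index than every other state outside $\cU_k$. Hence a.a.
\[
E^+\le(M-n^\cC-cN)^+\le(D^++3r-cN)^+\le(D^+-1)^+ .
\]
So $D^+-E^+\ge\one\{D^+\ge1\}$ a.a. As in Lemma~\ref{lem:count}, this forces $D^+=0$ a.a. Then \eqref{eq:binom} is a.a.\ an equality, and $g_k-\Psi_k$ is negligible.

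At $M=M_k$ the other layers are negligible. The stated asymptotics follow from the central limit theorem and uniform integrability.
\end{proof}

\section{Proof of Asymptotic Optimality}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
1) The lower bound on the gap is \eqref{eq:universal}. Algorithm~\ref{alg} is an LLLP policy, because its order extends dominance for every $\kappa$. From \eqref{eq:hk},
\[
\{h_\kappa\ge k+\tfrac12\}=\cU_k\quad\text{if }\kappa\le k,\qquad
\{h_\kappa\ge k\}=\cV_k\quad\text{if }\kappa\ge k .
\]
In particular, $K_k(h_k)=K_k^*$. By (C), a.a.\ $|A_j-Nm_j|\le r$ for all $j$, and then $A_j$ is strictly decreasing in $j$. There are three cases for layer $k$.
\begin{itemize}
\item If $\theta_k>2r$, then a.a.\ $A_k<M$ and $\kappa\le k$. So $\cU_k$ has priority a.a., and $g_k$ is negligible by Lemma~\ref{lem:count}.
\item If $\theta_k<-2r$, then a.a.\ $A_k>M$ and $\kappa\ge k$. So $\cV_k$ has priority a.a., and $g_k$ is again negligible.
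\item If $|\theta_k|\le2r$, then $\kappa=k$ a.a. Proposition~\ref{prop:walls} applies with $h=h_k$, and Lemma~\ref{lem:buffer} gives $g_k=\Phi_k(K_k^*)+O(\eps)$.
\end{itemize}
Summing over $k$ matches the lower bound.

2) Let $c[t]$ be the cost and $c_0$ its largest value. The reward in slot $t$ equals the reward under the constant cost $c_0$ plus $(c_0-c[t])(M-I_0[t])$. For every policy, the average of this extra term is at most $M\av{c_0-c}$, a number that does not depend on the policy. Under Algorithm~\ref{alg} with $\theta_0<-2r$, we have $I_0=0$ a.a., so this bound is attained up to a negligible error. Part 1 applies to the remaining reward.
\end{proof}

\section{Proof of the Limits of a Fixed Index}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, part 1]
By A2, there is a type $s$ with $B^0\ge2$ and $L^0\ge1$. Put $\eta=\lambda_s/3$. Let $k=0$ if the order ranks the state $s$ above $(1,1)$, and let $k=1$ otherwise. Take $M=M_k$, so that $0\le\theta_k<1$. Note that $K_k^*\ge2\lambda_s>\eta$.

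We may assume $\Gamma_\pi\le\Gamma^*+1$. Then $\av{I_k+\Lambda_k}=O(1)$ by \eqref{eq:gap}. By Markov's inequality, outside a set of slots of frequency $O(1/N)$,
\begin{equation}\label{eq:quiet}
\sum_{t'=t-\bar T}^{t}\big(I_k[t']+\Lambda_k[t']\big)\le\eta N .
\end{equation}
Put $V=W^{\cU_0}-W_0$ if $k=0$, and $V=W_1-W^{\cV_1}$ if $k=1$. By Lemma~\ref{lem:area}, each EV contributes a nonnegative amount to $V$. We claim that $V[t+1]>\eta N$ whenever \eqref{eq:quiet} holds and the bounds of (C) hold at $t$ and $t+1$. Suppose instead that $V[t+1]\le\eta N$.

\emph{Case $k=0$.} An EV of type $s$ that arrives at $t$ and is active contributes one to $V[t+1]$. So some such arrival is passive, and therefore all EVs in state $(1,1)$ are passive at $t$.

Consider the cohort of type $s$ whose last slot is $t$. A member with $B=0$ contributes one to $V[t]$. A member with $B=1$ contributes to $\Lambda_0[t]$. A member with $B\ge2$ contributed to $\Lambda_0$ earlier in its stay. Also, $V[t]\le V[t+1]+I_0[t]+O(r)$ by \eqref{eq:bal} and (C).

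\emph{Case $k=1$.} An EV of type $s$ that arrives at $t$ and is passive contributes one to $V[t+1]$. So some such arrival is active, and therefore all EVs in state $(1,1)$ are active at $t$.

In the cohort of type $s$ whose last slot is $t$, a member with $B\ge2$ contributes one to $V[t]$. A member with $B=1$ contributes to $I_1[t]$, since it is active outside $\cV_1$. A member with $B=0$ contributed to $I_1$ earlier in its stay. Also, $V[t]\le V[t+1]+\Lambda_1[t]+O(r)$.

In both cases, \eqref{eq:quiet} shows that the cohort has at most $2\eta N+O(r)$ members. By (C) it has at least $3\eta N-r$. This contradiction proves the claim.

Thus $W_k$ lies in a fixed interval of length $N(K_k^*-\eta)+O(r)$, except with frequency $O(1/N)$. Apply Lemma~\ref{lem:buffer} in layer $k$ and \eqref{eq:universal} in the other layers. With Theorem~\ref{thm:opt}, this gives
\[
G^*-G_\pi\ge\gamma_k\big[\Phi_k(K_k^*-\eta)-\Phi_k(K_k^*)\big]-O(\eps).
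\]
The bracket is positive and continuous in $\theta_k\in[0,1]$, so it is bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, part 2]
By \eqref{eq:law}, we have $\chi\ge1$, and some $k$ satisfies $K_k(h)\le K_k^*/\chi$. Take $M=M_k$. Part 1 of Proposition~\ref{prop:walls} and part 1 of Lemma~\ref{lem:buffer} give
\[
g_k\ge\Phi_k(K_k^*/\chi)-O(\eps)\ge\chi\,\Phi_k(K_k^*)-O(\eps),
\]
where we used $e^{\chi x}-1\ge\chi(e^x-1)$ for $x\ge0$. By Theorem~\ref{thm:opt}, $\Gamma^*=\gamma_k\Phi_k(K_k^*)+O(\eps)$, which is bounded away from zero. This proves the bound on the ratio.

The bound on $\chi$ follows by summing, with weights $\lambda_s$, the inequality
\[
\sum_{k=0}^{B^0-1}(L^0+k)(B^0-k)
=\frac{B^0+1}2\,L^0B^0+\frac{B^0+1}3\cdot\frac{B^0(B^0-1)}2
\ge\frac{B^0+1}3\Big[L^0B^0+\frac{B^0(B^0-1)}2\Big].\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{YXT16} Z. Yu, Y. Xu, and L. Tong, ``Large-scale charging of electric vehicles: A multi-armed bandit approach,'' arXiv:1605.07578, 2016.

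\bibitem{XPT16} Y. Xu, F. Pan, and L. Tong, ``Dynamic scheduling for charging electric vehicles: A priority rule,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~12, 2016.

\bibitem{YXT18} Z. Yu, Y. Xu, and L. Tong, ``Deadline scheduling as restless bandits,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~8, pp.~2343--2358, 2018.

\bibitem{W88} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{WW90} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' \emph{J. Appl. Probab.}, vol.~27, pp.~637--648, 1990.

\bibitem{GGY23} N. Gast, B. Gaujal, and C. Yan, ``Exponential asymptotic optimality of Whittle index policy,'' \emph{Queueing Syst.}, vol.~104, 2023.

\bibitem{HXCW24} Y. Hong, Q. Xie, Y. Chen, and W. Wang, ``Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption,'' arXiv:2405.17882, 2024.

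\bibitem{HZXCW26} Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132, 2026.

\bibitem{YWY24} C. Yan, W. Wang, and L. Ying, ``Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation,'' arXiv:2410.15003, 2024.

\bibitem{H85} J. M. Harrison, \emph{Brownian Motion and Stochastic Flow Systems}. Wiley, 1985.

\bibitem{KLRS11} {\L}. Kruk, J. Lehoczky, K. Ramanan, and S. Shreve, ``Heavy traffic analysis for EDF queues with reneging,'' \emph{Ann. Appl. Probab.}, vol.~21, no.~2, pp.~484--545, 2011.

\bibitem{HSPV15} H. Hao, B. M. Sanandaji, K. Poolla, and T. L. Vincent, ``Aggregate flexibility of thermostatically controlled loads,'' \emph{IEEE Trans. Power Syst.}, vol.~30, no.~1, 2015.

\bibitem{BDF16} A. Braverman, J. G. Dai, and J. Feng, ``Stein's method for steady-state diffusion approximations: An introduction through the Erlang-A and Erlang-C models,'' \emph{Stochastic Systems}, vol.~6, no.~2, 2016.

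\end{thebibliography}

\end{document}
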